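\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\slb}{\underline{\sigma}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
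\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof for Adaptive Personalized Federated PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In personalized federated PCA, each client learns its own principal components, while a global model and a learned variance determine how much it borrows from the other clients. Ozkara, Huang, Zhou and Diggavi showed that their algorithm for this task, \texttt{ADEPT-PCA}, approaches stationarity at rate $O(1/T)$. We give a short, self-contained proof of their theorem, with the same constant and for the same learning rates. On the Stiefel manifold the loss agrees with a function that is a concave quadratic in each matrix variable, so no Lipschitz estimate for a matrix gradient is needed. Completing one square handles the simultaneous update of the local models and the variance. The proof also allows larger learning rates, each of which can be chosen independently of the others.
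\end{abstract}

\section{Introduction}

Clients in a federated system often have too few samples to estimate their own principal components, and distributions too different to share a single estimate. A hierarchical Bayes model addresses both problems by treating the local components as draws from a population with an unknown center and an unknown spread $\sigma$. The \texttt{ADEPT-PCA} algorithm of Ozkara, Huang, Zhou and Diggavi \cite{adept} learns the local components, the center and $\sigma$ together by gradient steps. Its convergence theorem, \cite[Theorem 3.3]{adept}, is the subject of this paper. (The autoencoder and diffusion results of \cite{adept} are separate, and we do not treat them.)

The analysis has two difficulties. The matrix iterates are retracted to the Stiefel manifold after each step, and $\sigma$ is updated from old matrices while the matrices are updated from an old $\sigma$. The proof in \cite{adept} treats both effects as errors to be bounded. It uses eight lemmas, four of which compute Lipschitz constants, and it refers to \cite{isit} for the decrease in the matrix variables. We ask how much of this is needed once the constraints are used to simplify the loss. Our contributions are the following.

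\noindent\textbf{A concave form of the loss:} On the manifold, the log-determinant is constant and the remaining matrix terms are concave quadratics (Fact~\ref{fact:form}). It therefore suffices to know how a \emph{linear} function changes under a polar step (Lemma~\ref{lem:polar}).

\noindent\textbf{Adaptation without cross terms:} Concavity in a local model absorbs its interaction with $\sigma$ (Lemma~\ref{lem:joint}), so these two variables are treated in one step. For the global model, an outdated $\sigma$ only multiplies the gradient by a positive scalar.

\noindent\textbf{Convergence for a wider range of learning rates:} Theorem~\ref{thm:main} gives the bound of \cite{adept} under explicit conditions that do not tie one learning rate to another. Corollary~\ref{cor:source} checks that the learning rates of \cite{adept} satisfy them. No result of \cite{adept} or \cite{isit} is used.

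\noindent\textbf{Related work:} The closest work is \cite{adept}, which extends the fixed-$\sigma$ analysis of \cite{isit}; we know of no other proof of its theorem. A different model of personalized PCA, with mutually orthogonal local and global components, is analyzed in \cite{shi}. The scheme of proving a sufficient decrease and then telescoping is standard on manifolds \cite{boumal}, and \cite{kanzow} develops it under one-sided quadratic bounds on the objective.

Several of our ingredients are known. Optimizing a convex function over the Stiefel manifold through its linearization is the idea of the generalized power method \cite{journee}, and of its block version in \cite{lizhang}. Those methods take the polar factor of a Euclidean gradient, possibly shifted, whereas \texttt{ADEPT-PCA} retracts a projected gradient. In Lemma~\ref{lem:polar}, the bound on the length of a polar step is the one in \cite[Lemma A.2]{jiang}, and the treatment of the normal component follows the Lipschitz-type inequality of \cite{chen}. We reprove both. The square completed in Lemma~\ref{lem:joint} is a variant of the one that proves convexity of the quadratic-over-linear function \cite{boyd}. What we add is the observation that the \texttt{ADEPT-PCA} loss has this structure, and the resulting treatment of $\sigma$.

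\section{Problem Formulation}

We recall the setting of \cite{adept}, using the following notation.
\begin{itemize}
\item For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_{op}$ is the operator norm. We write $\sym(\bB)=\frac12(\bB+\bB^\top)$ and $\skw(\bB)=\frac12(\bB-\bB^\top)$.
\item For $1\le r\le d$, the Stiefel manifold is $St(d,r)=\{\bU\in\mathbb{R}^{d\times r}:\bU^\top\bU=\bI\}$. A matrix $\bE$ is tangent at $\bU$ if $\bU^\top\bE$ is skew-symmetric. The orthogonal projection onto the tangent space is $P_{\bU}(\bZ)=\bZ-\bU\sym(\bU^\top\bZ)$.
\item The polar retraction of a tangent matrix $\bE$ is $\calR_{\bU}(\bE)=(\bU+\bE)(\bI+\bE^\top\bE)^{-1/2}\in St(d,r)$.
\end{itemize}

\subsection{Personalized Dimensionality Reduction}

Client $i\in[m]$ holds $n$ samples with sample covariance $\bS_i\succeq0$, and learns $\bU_i\in St(d,r)$. The population is described by $\bV\in St(d,r)$ and $\sigma>0$. Given a noise variance $\sigma_\epsilon^2>0$ and a hyper-parameter $\xi>0$, the loss of client $i$ is
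\begin{equation}\label{eq:loss}
f_i(\bU,\bV,\sigma)=\frac n2\Big(\log|\bW|+\tr(\bW^{-1}\bS_i)\Big)+\frac{2\xi+\|P_{\bV}(\bU)\|^2}{2\sigma^2}+d_\theta\log\sigma,
\qquad \bW=\bU\bU^\top+\sigma_\epsilon^2\bI .
\end{equation}
The first term comes from probabilistic PCA \cite{tipping}, and the others from the prior and the hyper prior. The objective is $f(\{\bU_i\},\bV,\sigma)=\frac1m\sum_i f_i(\bU_i,\bV,\sigma)$.

The number $d_\theta>0$ is the dimension of the parameter. Its size matters only in Corollary~\ref{cor:source}, where we use that $d_\theta\ge r$ if $r>4$. This holds whether $d_\theta$ is taken to be $d$ (as in the proofs of \cite{adept}), $dr$, or $\dim St(d,r)$.

\section{Personalized Federated Dimensionality Reduction}

\subsection{Personalized Adaptive PCA: \texttt{ADEPT-PCA}}

\begin{algorithm}[htb]
\caption{\texttt{ADEPT-PCA} \cite{adept}}\label{algo:pca}
\textbf{Input:} $\bU_{1,0},\dots,\bU_{m,0},\bV_0\in St(d,r)$, $\sigma_0>0$, and learning rates $\eta_1,\eta_2,\eta_3>0$.
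\begin{algorithmic}[1]
\FOR{$t=1$ \textbf{to} $T$}
\STATE \textbf{Each client $i$:}
\STATE $g^\sigma_{i,t}=\partial_\sigma f_i(\bU_{i,t-1},\bV_{t-1},\sigma_{t-1})$
\STATE $\bg^U_{i,t}=P_{\bU_{i,t-1}}\big(\nabla_{\bU}f_i(\bU_{i,t-1},\bV_{t-1},\sigma_{t-1})\big)$ and $\bU_{i,t}=\calR_{\bU_{i,t-1}}(-\eta_1\bg^U_{i,t})$
\STATE $\bg^V_{i,t}=P_{\bV_{t-1}}\big(\nabla_{\bV}f_i(\bU_{i,t},\bV_{t-1},\sigma_{t-1})\big)$
\STATE \textbf{Server:}
\STATE $\bg^V_t=\frac1m\sum_i\bg^V_{i,t}$ and $\bV_t=\calR_{\bV_{t-1}}(-\eta_2\bg^V_t)$
\STATE $g^\sigma_t=\frac1m\sum_i g^\sigma_{i,t}$ and $\sigma_t=\sigma_{t-1}-\eta_3g^\sigma_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In \cite{adept}, the clients send updated copies of $\bV$ and $\sigma$, which the server averages. Averaging the gradients, as on \textbf{lines 7, 8} of Algorithm~\ref{algo:pca}, produces the same iterates. The assumptions on the data and the initialization are also those of \cite{adept}.

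\begin{assumption}\label{assum}
We have $\|\bS_i\|_{op}\le G_{\max}$ for all $i$. For some fixed $\omega\in(0,1)$, we have $\sigma_0\ge\slb:=\omega\sqrt{2\xi/d_\theta}$.
\end{assumption}

Define
\[
\lambda=\frac1{\slb^2}=\frac{d_\theta}{2\xi\omega^2},\qquad
\kappa=\frac{n}{\sigma_\epsilon^2(1+\sigma_\epsilon^2)},\qquad
K=6\xi\lambda^2-d_\theta\lambda,\qquad
\Lambda=K+4r\lambda^2 .
\]
Since $2\xi\lambda>d_\theta$, we have $K>0$. Our conditions on the learning rates are
\begin{equation}\label{eq:rates}
\eta_1\le\frac{2}{3(\kappa G_{\max}+\lambda)},\qquad
\eta_2\le\frac1{4\lambda},\qquad
\eta_3\le\min\Big\{\frac1K,\frac4{3\Lambda}\Big\}.
\end{equation}

\begin{lemma}[Bounds on $\sigma_t$]\label{lem:sigma}
Under Assumption~\ref{assum} and \eqref{eq:rates}, $\slb\le\sigma_t\le\frac32\sigma_{t-1}$ for all $t\ge1$.
\end{lemma}

Write $f^{(t)}=f(\{\bU_{i,t}\}_i,\bV_t,\sigma_t)$ and $\Delta_T=f^{(0)}-f^{(T)}$. As in \cite{adept}, stationarity is measured by
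\[
G_t=\frac1m\sum_{i=1}^m\|\bg^U_{i,t}\|^2+\|\bg^V_t\|^2+(g^\sigma_t)^2 .
\]

\begin{theorem}[Convergence of \texttt{ADEPT-PCA}]\label{thm:main}
Under Assumption~\ref{assum} and \eqref{eq:rates}, every iteration satisfies
\begin{equation}\label{eq:decrease}
f^{(t-1)}-f^{(t)}\ge\frac13\Big(\frac{\eta_1}m\sum_{i=1}^m\|\bg^U_{i,t}\|^2+\eta_2\|\bg^V_t\|^2+\eta_3(g^\sigma_t)^2\Big).
\end{equation}
Consequently, for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^TG_t\le\frac{3\Delta_T}{T\min\{\eta_1,\eta_2,\eta_3\}} .
\end{equation}
\end{theorem}

\begin{corollary}[Theorem 3.3 of \cite{adept}]\label{cor:source}
With the constants of \cite{adept}, recalled in Appendix~\ref{app:source}, let
\[
\eta_1=\min\Big\{\frac1{3C_{\eta_1}},1\Big\},\qquad
\eta_2=\min\Big\{\frac1{3C_{\eta_2}},1\Big\},\qquad
\eta_3=\min\Big\{\frac{\eta_1}{3(L_U^{(\sigma)})^2},\frac{\eta_2}{3(L_V^{(\sigma)})^2},\frac1{L_\sigma}\Big\}.
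\]
These rates satisfy \eqref{eq:rates}. Hence, under Assumption~\ref{assum}, \eqref{eq:main} holds for them and for any smaller positive rates.
\end{corollary}

\begin{remark}
The argument in \cite{adept} is carried out with $1/(6L_\sigma)$ in place of the stated $1/L_\sigma$, and its lower bound on $\sigma_t$ assumes $\eta_3\le(1-\omega)2\xi/d_\theta^2$. We need neither restriction. The range \eqref{eq:rates} can also be much wider. As $\xi\to0$ with the other parameters fixed, it allows $1/\min_j\eta_j=O(\xi^{-2})$, whereas for $r\ge2$ the rates of Corollary~\ref{cor:source} give $\Omega(\xi^{-6})$ by \eqref{eq:small}.
\end{remark}

\subsubsection{Proof Outline for Theorem~\ref{thm:main}}

Algorithm~\ref{algo:pca} depends only on the values of the loss on the constraint set. We may therefore replace \eqref{eq:loss} by any smooth function with the same values there. Let $h(\sigma)=\xi/\sigma^2+d_\theta\log\sigma$.

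\begin{fact}[Concave form of the loss]\label{fact:form}
There are constants $c_i$ such that, for $\bU,\bV\in St(d,r)$ and $\sigma>0$, the loss $f_i$ equals
\begin{equation}\label{eq:form}
F_i(\bU,\bV,\sigma):=c_i-\frac\kappa2\langle\bU,\bS_i\bU\rangle+h(\sigma)+\frac{r-\|\bA\|^2}{2\sigma^2},
\qquad\bA=\sym(\bV^\top\bU).
\end{equation}
At these points, $f_i$ and $F_i$ have the same projected gradients and the same derivative in $\sigma$, and $\|\bA\|^2\le r$. If also $\sigma\ge\slb$, then
\begin{equation}\label{eq:bounds}
\|\nabla_{\bU}F_i\|_{op}\le\kappa G_{\max}+\lambda,\qquad
\|\nabla_{\bV}F_i\|_{op}\le\lambda,\qquad
h''(\sigma)\le K .
\end{equation}
\end{fact}

We regard $F_i$ as a function of unconstrained matrices, and write $F$ for the average over the clients. Since $\bA$ is linear in $\bU$ and linear in $\bV$, the function $F_i$ is concave in each of them. So it lies below its linearization in either matrix, and the next lemma bounds that linearization.

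\begin{lemma}[Polar step on a linear function]\label{lem:polar}
Let $\bU\in St(d,r)$, $\bZ\in\mathbb{R}^{d\times r}$, $\bg=P_{\bU}(\bZ)$ and $\eta>0$. Then
\[
\big\langle\bZ,\calR_{\bU}(-\eta\bg)-\bU\big\rangle\le-\eta\big(1-\eta\|\bZ\|_{op}\big)\|\bg\|^2 .
\]
\end{lemma}

When $\bU$ and $\sigma$ move together, the linearization error can still be bounded by the displacement of $\sigma$ alone.

\begin{lemma}[Joint upper bound in $\bU$ and $\sigma$]\label{lem:joint}
Let $\bU,\bU',\bV\in St(d,r)$ and $\sigma,\sigma'\ge\slb$. With derivatives evaluated at $(\bU,\bV,\sigma)$,
\[
F_i(\bU',\bV,\sigma')-F_i(\bU,\bV,\sigma)\le\langle\nabla_{\bU}F_i,\bU'-\bU\rangle+(\sigma'-\sigma)\,\partial_\sigma F_i+\frac\Lambda2(\sigma'-\sigma)^2 .
\]
\end{lemma}

To prove the theorem, we first move $(\{\bU_i\},\sigma)$, using Lemmas~\ref{lem:polar} and~\ref{lem:joint}. We then move $\bV$ at the new value of $\sigma$. The gradient in $\bV$ is now $(\sigma_{t-1}/\sigma_t)^2\ge\frac49$ times the one used by the algorithm, so Lemma~\ref{lem:polar} again gives a decrease. Complete proofs are in Appendix~\ref{app:proofs}.

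\section{Conclusion}

The convergence of \texttt{ADEPT-PCA} follows from the concave form of its loss, one inequality for the polar retraction, and one completed square. The argument recovers the bound of \cite{adept} and removes the coupling between the learning rates. It uses exact gradients and one local step per round; stochastic gradients and multiple local steps are natural cases to examine next.

\appendix

\section{Proofs for Adaptive PCA}\label{app:proofs}

\subsection{Proof of Fact~\ref{fact:form}}
\begin{proof}
For $\bU\in St(d,r)$, the matrix $\bU\bU^\top$ is a projection of rank $r$. Hence $|\bW|$ is constant and $n\bW^{-1}=n\sigma_\epsilon^{-2}\bI-\kappa\bU\bU^\top$. By Pythagoras,
\[
0\le\|P_{\bV}(\bU)\|^2=\|\bU\|^2-\|\bV\bA\|^2=r-\|\bA\|^2 .
\]
This proves \eqref{eq:form}. Smooth functions that agree on a manifold have the same derivatives in its tangent directions, and so the same projected gradients. The bounds \eqref{eq:bounds} follow from $\|\bA\|_{op}\le1$, $\sigma^{-2}\le\lambda$, and
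\[
\nabla_{\bU}F_i=-\kappa\bS_i\bU-\frac{\bV\bA}{\sigma^2},\qquad
\nabla_{\bV}F_i=-\frac{\bU\bA}{\sigma^2},\qquad
h''(\sigma)=\frac1{\sigma^2}\Big(\frac{6\xi}{\sigma^2}-d_\theta\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sigma}}
\begin{proof}
Suppose inductively that $\sigma:=\sigma_{t-1}\ge\slb$. By \eqref{eq:form}, $g^\sigma_t=h'(\sigma)-q/\sigma^3$ for some $q\in[0,r]$. Since $h'(\slb)=(d_\theta-2\xi\lambda)/\slb<0$ and $h''\le K$ on $[\slb,\infty)$, we have $g^\sigma_t\le h'(\sigma)\le K(\sigma-\slb)$. Thus $\eta_3K\le1$ gives $\sigma_t\ge\slb$. In the other direction,
\[
-\frac{g^\sigma_t}\sigma=\frac{2\xi}{\sigma^4}-\frac{d_\theta}{\sigma^2}+\frac q{\sigma^4}\le\frac{h''(\sigma)}3+r\lambda^2\le\frac\Lambda3 ,
\]
so $\sigma_t/\sigma\le1+\eta_3\Lambda/3\le\frac{13}9<\frac32$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:polar}}
\begin{proof}
Put $z=\|\bZ\|_{op}$, $\bN=\sym(\bU^\top\bZ)$ and $\bM=(\bI+\eta^2\bg^\top\bg)^{-1/2}$. Then $\bZ=\bg+\bU\bN$, and the step is
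\[
\bD:=\calR_{\bU}(-\eta\bg)-\bU=\bU(\bM-\bI)-\eta\bg\bM .
\]
Since $\bU^\top\bg$ is skew-symmetric and $\bM$ is symmetric,
\[
\langle\bg,\bD\rangle=-\eta\tr(\bg\bM\bg^\top),\qquad\langle\bU,\bD\rangle=\tr(\bM-\bI).
\]

\emph{Tangent component.} The two summands of $\bg=(\bI-\bU\bU^\top)\bZ+\bU\skw(\bU^\top\bZ)$ have orthogonal ranges, so $\|\bg\|_{op}^2\le2z^2$. The eigenvalues of $\bM$ are therefore at least
\[
(1+2\eta^2z^2)^{-1/2}\ge(1+\eta^2z^2)^{-1}\ge1-\tfrac12\eta z ,
\]
and $\langle\bg,\bD\rangle\le-\eta(1-\frac12\eta z)\|\bg\|^2$.

\emph{Normal component.} Expanding $(\bU+\bD)^\top(\bU+\bD)=\bI$ gives $\sym(\bU^\top\bD)=-\frac12\bD^\top\bD$. Taking traces and using $(1+x)^{-1/2}\ge1-x/2$ for $x\ge0$, we get $\|\bD\|^2=2\tr(\bI-\bM)\le\eta^2\|\bg\|^2$. As $\|\bN\|_{op}\le z$,
\[
\langle\bU\bN,\bD\rangle=-\tfrac12\langle\bN,\bD^\top\bD\rangle\le\tfrac12z\eta^2\|\bg\|^2 .
\]
Adding the two components proves the lemma.
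\end{proof}

\subsection{Proof of Lemma~\ref{lem:joint}}
\begin{proof}
Move along the straight segment from $(\bU,\sigma)$ to $(\bU',\sigma')$, parametrized by $\tau\in[0,1]$. Then $\bA$ and $\sigma$ are affine in $\tau$, with constant velocities $\bB$ and $\delta$. The inequalities $\|\bA\|^2\le r$ and $\sigma\ge\slb$ hold at both ends, hence on the whole segment. There,
\begin{align*}
\frac{d^2}{d\tau^2}\,\frac{r-\|\bA\|^2}{2\sigma^2}
&=-\frac{\|\bB\|^2}{\sigma^2}+\frac{4\delta\langle\bA,\bB\rangle}{\sigma^3}+\frac{3(r-\|\bA\|^2)\delta^2}{\sigma^4}\\
&=-\Big\|\frac{\bB}\sigma-\frac{2\delta\bA}{\sigma^2}\Big\|^2+\frac{(3r+\|\bA\|^2)\delta^2}{\sigma^4}
\;\le\;4r\lambda^2\delta^2 .
\end{align*}
The data term in \eqref{eq:form} is concave, and $h$ contributes at most $K\delta^2$. So the second derivative of $F_i$ along the segment is at most $\Lambda\delta^2$, and Taylor's theorem gives the claim.
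\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Write $(\{\bU_i\},\bV,\sigma)$ for iterate $t-1$ and $(\{\bU_i^+\},\bV^+,\sigma^+)$ for iterate $t$. By Lemma~\ref{lem:sigma}, $\sigma,\sigma^+\ge\slb$ and $\sigma/\sigma^+\ge\frac23$.

\emph{Local models and variance.} Apply Lemma~\ref{lem:joint} to each client and average, recalling that $\sigma^+-\sigma=-\eta_3g^\sigma_t$. Bound the terms $\langle\nabla_{\bU}F_i,\bU_i^+-\bU_i\rangle$ by Lemma~\ref{lem:polar}. By \eqref{eq:rates} and \eqref{eq:bounds}, $1-\eta_1\|\nabla_{\bU}F_i\|_{op}\ge\frac13$ and $1-\eta_3\Lambda/2\ge\frac13$. Hence
\[
F(\{\bU_i^+\},\bV,\sigma^+)-F(\{\bU_i\},\bV,\sigma)\le-\frac{\eta_1}{3m}\sum_{i=1}^m\|\bg^U_{i,t}\|^2-\frac{\eta_3}3(g^\sigma_t)^2 .
\]

\emph{Global model.} Let $\bZ=\nabla_{\bV}F(\{\bU_i^+\},\bV,\sigma)$. Then $\bg^V_t=P_{\bV}(\bZ)$ and $\eta_2\|\bZ\|_{op}\le\frac14$. The function $F(\{\bU_i^+\},\cdot,\sigma^+)$ is concave, and its gradient at $\bV$ is $(\sigma/\sigma^+)^2\bZ$. By Lemma~\ref{lem:polar},
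\[
F(\{\bU_i^+\},\bV^+,\sigma^+)-F(\{\bU_i^+\},\bV,\sigma^+)\le\Big(\frac\sigma{\sigma^+}\Big)^2\langle\bZ,\bV^+-\bV\rangle\le-\frac49\cdot\frac34\,\eta_2\|\bg^V_t\|^2=-\frac{\eta_2}3\|\bg^V_t\|^2 .
\]

The two displays add up to \eqref{eq:decrease}. Summing over $t\in[T]$ gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:source}}\label{app:source}

It remains to compare numbers. The lemmas of \cite{adept} write $d$ for the coefficient $d_\theta$ of $\log\sigma$. In terms of $\lambda$, the constants defined in its Lemmas 3.6--3.9 and the display after them are
\begin{gather*}
L_U=\frac n2\Big(\frac1{\sigma_\epsilon^2}+\frac{G_{\max}}{\sigma_\epsilon^4}+\Big(1+\frac{2G_{\max}}{\sigma_\epsilon^2}\Big)\frac2{\sigma_\epsilon^4}\Big)+2\lambda,\qquad
G_U=\frac n2\Big(\frac{G_{\max}}{\sigma_\epsilon^4}+\frac1{\sigma_\epsilon^2}\Big)+2\lambda,\\
L_V=24\lambda,\qquad G_V=6\lambda,\qquad L_U^{(\sigma)}=L_V^{(\sigma)}=4\lambda^{3/2},\qquad L_\sigma=K+2d_\theta\lambda+12\lambda^2,\\
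C_{\eta_1}=2C_1G_U\sqrt d+\tfrac12(L_U+G_U)(4dC_1^2G_U^2+1),\qquad
C_{\eta_2}=2C_2G_V\sqrt d+\tfrac12(L_V+G_V)(4dC_2^2G_V^2+1).
\end{gather*}
Here each of $C_1,C_2$ is a constant $C\ge0$ such that $\|\calR_{\bV}(\bE)-\bV-\bE\|\le C\|\bE\|^2$ for all tangent $\bE$ in a ball about $0$.

\begin{proof}
We have $2C_{\eta_1}\ge L_U+G_U\ge\kappa G_{\max}+\lambda$, $C_{\eta_2}\ge15\lambda$ and $L_\sigma\ge K$. These give every condition in \eqref{eq:rates} except $\eta_3\Lambda\le\frac43$. If $L_\sigma\ge K+3r\lambda^2$, that condition holds too, because then $\Lambda\le\frac43L_\sigma$.

Otherwise $3r\lambda^2>2d_\theta\lambda+12\lambda^2$, which forces $r>4$ and $\lambda>2d_\theta/(3r)\ge\frac23$. For any $r\ge2$ we may test the definition of $C_2$ on $\bE=s\bV(\be_1\be_2^\top-\be_2\be_1^\top)$. This gives $\sqrt2(\sqrt{1+s^2}-1)\le2C_2s^2$, and letting $s\to0$ yields $C_2^2\ge\frac18$. Thus $C_{\eta_2}\ge270\,d\lambda^3$, and
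\begin{equation}\label{eq:small}
\eta_3\le\frac{\eta_2}{48\lambda^3}\le\frac1{38880\,d\lambda^6} .
\end{equation}
Since $r\le d$ and $\lambda>\frac23$, we get $4r\lambda^2\eta_3<\frac13$. Together with $\eta_3K\le1$, this gives $\eta_3\Lambda\le\frac43$.
\end{proof}

\begin{remark}
The theorem in \cite{adept} also describes $L_\sigma$ as a smoothness constant of $f$ in $\sigma$. For $r<d$, Corollary~\ref{cor:source} holds with any such constant on $[\slb,\infty)$ in place of the formula above. Indeed, take $\bV=[\be_1,\dots,\be_r]$, and let every $\bU_i$ consist of the first $r$ columns of $[\be_2,-\be_1,\be_4,-\be_3,\dots]$. Then $\bA=0$ and $\partial_\sigma^2f=K+3r\lambda^2$ at $\sigma=\slb$. So every smoothness constant is at least $K+3r\lambda^2$, and the first paragraph of the proof suffices. The second paragraph is needed only because the formula in \cite{adept} bounds $\|P_{\bV}(\bU)\|^2$ by $4$, while its maximum is $r$.
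\end{remark}

\end{document}
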